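# The Largest Speed Ratio of Two Prediction-Correction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask by how much the extra-gradient method can outperform the forward-backward splitting method, or conversely, on one and the same monotone variational inequality. The mapping is $L$-Lipschitz, and both methods use a constant step size $\beta$ with $\beta L\le\nu<1$. We count the iterations needed to bring every feasible point within distance $R$ of the solution set to within distance $\varepsilon R$. We prove that either count is at most $\lceil C_\nu\ln(1/\varepsilon)\rceil$ times the count of the other method at accuracy $\varepsilon/2$. The logarithm is necessary in both directions, already for affine problems on polyhedral cones whose dimension grows with $\ln(1/\varepsilon)$. In both directions the largest ratio is asymptotic to $\ln\varepsilon/\ln\nu$ as $\nu\to0$ and $\ln\varepsilon/\ln\nu\to\infty$. In particular, the splitting method can be faster by an arbitrarily large factor on a problem where no single splitting step gains more than the extra-gradient step from the same point. The logarithmic bound extends to variable step sizes that are bounded above and away from zero. Finally, after any fixed relaxation of the accuracy, the counts of the extra-gradient method and the proximal point algorithm bound each other up to an additive constant independent of the problem.

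**Keywords:** monotone variational inequalities, extra-gradient methods, forward-backward splitting methods, proximal point algorithm, iteration numbers

## 1. Introduction

Consider a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a monotone mapping $F:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant $L$. The problem VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Two standard projection methods for (1.1) start an iteration from $u\in\Omega$ with the same predictor

$$p=P_\Omega[u-\beta F(u)],\qquad 0<\beta L\le\nu<1. \tag{1.2}$$

Tseng's forward-backward splitting method [17], also called the forward-backward-forward method, then takes

$$\text{(FB)}\quad u^+=P_\Omega[p+\beta(F(u)-F(p))], \tag{1.3}$$

and Korpelevich's extra-gradient method [6] takes

$$\text{(EG)}\quad u^+=P_\Omega[u-\beta F(p)]. \tag{1.4}$$

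He, Yuan and Zhang [4] bounded from below the progress $\|u-u^*\|^2-\|u^+-u^*\|^2$ of each method, and proved that the bound for EG is never the smaller one. Their experiments also favoured EG. He, Wang and Yang [3] extended this one-step comparison to a larger family.

The known results on many steps give the two methods the same guarantees. Both are inexact proximal point methods [8, 13], and both have the ergodic rate $O(1/k)$ [1, 8, 9]. Both converge linearly if the distance from $u$ to the solution set is at most $\chi\|u-p\|$ [16, 17]. Such estimates do not determine the speed on a given problem. For instance, on $\mathbb R^2$ with $\beta=1$, the mapping $u/\chi$ and its rotation by a right angle have the same constant $\chi$. Halving the error takes order $\chi$ iterations for the first and order $\chi^2$ for the second.

Our question, which we have not seen considered before, is how large the ratio of the iteration numbers of FB and EG can be *on a single problem*. Write $\operatorname{dist}(u)$ for the distance from $u$ to the solution set. For a problem, a radius $R>0$ and a method $A$ with iterates $u^k$, let

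$$E_A(k):=\sup\{\operatorname{dist}(u^k)\mid u^0\in\Omega,\ \operatorname{dist}(u^0)\le R\},\qquad N_A(\varepsilon):=\inf\{k\mid E_A(k)\le\varepsilon R\}. \tag{1.5}$$

For $\{A,B\}=\{\mathrm{FB},\mathrm{EG}\}$ and $\varepsilon\in(0,1)$, define

$$\Gamma_{A,B}(\nu,\varepsilon):=\sup\frac{N_A(\varepsilon)}{N_B(\varepsilon/2)}. \tag{1.6}$$

The supremum is over all dimensions, problems, radii and common constant step sizes with $\beta L\le\nu$ for which the denominator is positive and finite.

It is easy to make EG win. If $\Omega=\mathbb R_+$, $F(u)=\nu u+1$ and $\beta=R=1$, then EG stops after one step, while FB gives $u^+=\nu u$. The ratio is $\lceil\ln\varepsilon/\ln\nu\rceil$. We will prove that this is asymptotically the largest possible advantage of EG, and that FB can have the same advantage. Put

$$\sigma_\nu:=\frac{4\nu}{\sqrt{1+14\nu^2+\nu^4}}<1,\qquad \Lambda_\nu:=\ln\frac1\nu+\ln\ln\frac{72}\nu+8 .$$

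Our main result is that, for both orders of the two methods,

$$\frac{\ln(1/\varepsilon)}{\Lambda_\nu}\le\Gamma_{A,B}(\nu,\varepsilon)\le\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\sigma_\nu)}\right\rceil . \tag{1.7}$$

Consequently,

$$\Gamma_{\mathrm{FB},\mathrm{EG}}\sim\Gamma_{\mathrm{EG},\mathrm{FB}}\sim\frac{\ln\varepsilon}{\ln\nu}\qquad\text{as }\nu\to0\text{ and }\frac{\ln\varepsilon}{\ln\nu}\to\infty. \tag{1.8}$$

In the examples where FB wins, the actual one-step progress of EG is at least that of FB at every point under consideration. Thus a one-step comparison, even an exact one, does not decide which method is faster.

Section 2 collects the inequalities shared by the two methods. Section 3 bounds the distance between their iterates, and Section 4 constructs problems on which they separate. We prove (1.7) in Section 5 and treat the modified step sizes of [4] in Section 6. Section 7 proves a property that EG has and FB lacks, and Section 8 gives some closing remarks.

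In all that follows, $F$ is monotone and the solution set is nonempty. Except in Sections 2, 4 and 6, where a correction step size is also allowed, FB and EG mean (1.2)–(1.4) with constant $\beta$.

## 2. Preliminaries

For $u\in\Omega$, $\beta>0$ and $p=P_\Omega[u-\beta F(u)]$, we use the notation of [4]:

$$e=u-p,\quad g=\beta F(p),\quad d=e-\beta(F(u)-F(p)),\quad \Upsilon(\alpha)=2\alpha e^Td-\alpha^2\|d\|^2 .$$

The general corrections with step size $\alpha>0$ are

$$u^+_{\mathrm{FB}}(\alpha)=P_\Omega[u-\alpha d],\qquad u^+_{\mathrm{EG}}(\alpha)=P_\Omega[u-\alpha g]. \tag{2.1}$$

For $\alpha=1$ they are (1.3) and (1.4). The next inequality is known [1]. We include its short proof.

**Lemma 1.** *Either point $u^+$ in (2.1) satisfies*

$$\|u^+-v\|^2\le\|u-v\|^2-\Upsilon(\alpha)+2\alpha(v-p)^Tg,\quad\forall v\in\Omega. \tag{2.2}$$

**Proof:** The vector $d-g=u-\beta F(u)-p$ is normal to $\Omega$ at $p$. Hence $(v-p)^Td\le(v-p)^Tg$ for all $v\in\Omega$. For FB, the assertion now follows from

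$$\|u^+-v\|^2\le\|u-\alpha d-v\|^2=\|u-v\|^2-\Upsilon(\alpha)+2\alpha(v-p)^Td .$$

For EG, the projection inequality gives

$$\|u^+-v\|^2\le\|u-v\|^2-\|u-u^+\|^2+2\alpha(v-p)^Tg+2\alpha(p-u^+)^Tg .$$

Here $(p-u^+)^Tg\le(p-u^+)^Td=(u-u^+)^Td-e^Td$, and $2\alpha(u-u^+)^Td-\|u-u^+\|^2\le\alpha^2\|d\|^2$. □

Let $0<\delta\le1$. We call a sequence $(u^k,p^k,h_k)\in\Omega\times\Omega\times(0,\infty)$ a *$\delta$-run* if

$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-\delta\|u^k-p^k\|^2+2h_k(v-p^k)^TF(p^k),\quad\forall v\in\Omega. \tag{2.3}$$

A *method* is any rule that assigns a $\delta$-run to each $u^0\in\Omega$. Since $\Upsilon(1)=\|e\|^2-\|e-d\|^2\ge(1-\nu^2)\|e\|^2$, FB and EG generate $(1-\nu^2)$-runs with $h_k=\beta$. Every tail of a $\delta$-run is again a $\delta$-run.

Put $e^k=u^k-p^k$ and $s^k=u^{k+1}-p^k$. If $v$ is a solution, the last term of (2.3) is nonpositive by monotonicity. Taking the solution nearest to $u^k$, we get

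$$\operatorname{dist}(u^{k+1})^2\le\operatorname{dist}(u^k)^2-\delta\|e^k\|^2. \tag{2.4}$$

With the index omitted, (2.3) can be rewritten as

$$2(e-s-hF(p))^T(v-p)\le\eta,\quad\forall v\in\Omega, \tag{2.5}$$

where $\eta=(1-\delta)\|e\|^2-\|s\|^2$. This is the relative error condition of [13]. The choice $v=p$ shows that

$$\|s\|^2\le(1-\delta)\|e\|^2. \tag{2.6}$$

Now take one step from each of two runs, and mark the second with a tilde. Use $v=\tilde p$ in the first inequality (2.5) and $v=p$ in the second. Monotonicity yields

$$-2\left(\frac{e-s}{h}-\frac{\tilde e-\tilde s}{\tilde h}\right)^T(p-\tilde p)\le\frac\eta h+\frac{\tilde\eta}{\tilde h}. \tag{2.7}$$

This holds for any numbers $\eta,\tilde\eta$ for which (2.5) is valid.

## 3. The distance between the two sequences

Classical comparisons of proximal sequences, such as Kobayashi's inequality [5, 11], contain the sum of the squared step sizes. For constant steps they deteriorate as $k$ grows. The following estimate contains only the progress made by one of the two sequences, and either one may be used.

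**Theorem 1.** *If two $(1-\nu^2)$-runs have the same starting point and the same numbers $h_k$, then*

$$\|u^k-\tilde u^k\|\le\frac{2\nu}{1-\nu^2}\sqrt{\operatorname{dist}(u^0)^2-\operatorname{dist}(u^k)^2},\quad\forall k\ge0. \tag{3.1}$$

**Proof:** In one step, the difference of the iterates changes from $(p-\tilde p)+(e-\tilde e)$ to $(p-\tilde p)+(s-\tilde s)$. By (2.7),

$$\|u^+-\tilde u^+\|^2-\|u-\tilde u\|^2\le\|s-\tilde s\|^2-\|e-\tilde e\|^2+\eta+\tilde\eta. \tag{3.2}$$

The right-hand side equals $\nu^2(\|e\|^2+\|\tilde e\|^2)-2s^T\tilde s-\|e-\tilde e\|^2$. By (2.6) it is at most

$$2(1+\nu^2)\|e\|\|\tilde e\|-(1-\nu^2)(\|e\|^2+\|\tilde e\|^2)\le\frac{4\nu^2}{1-\nu^2}\|e\|^2,$$

where we have maximized over $\|\tilde e\|$. Summing over the steps and using (2.4), we obtain (3.1). □

To pass to iteration numbers, we restart the second method at points generated by the first.

**Lemma 2.** *Let $A,B$ be methods, $K\ge1$ an integer and $\kappa>0$. Suppose that every tail $(u^k)$ of a run of $A$, and the run $(\tilde u^k)$ of $B$ from the same point, satisfy*

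$$\operatorname{dist}(u^{Kl})\le\operatorname{dist}(\tilde u^l)+\kappa\sqrt{\operatorname{dist}(u^0)^2-\operatorname{dist}(u^{Kl})^2},\quad\forall l\ge0. \tag{3.3}$$

*Put $\sigma=2\kappa/\sqrt{1+4\kappa^2}$. Then*

$$N_A(\varepsilon)\le K\left\lceil\frac{\ln\varepsilon}{\ln\sigma}\right\rceil N_B(\varepsilon/2),\quad\forall\varepsilon\in(0,1). \tag{3.4}$$

*Moreover, for any $\xi>0$, $E_B(k)=O(k^{-\xi})$ implies $E_A(k)=O(k^{-\xi})$.*

**Proof:** Consider a run of $A$ with $\operatorname{dist}(u^0)\le R$, and put $t=\operatorname{dist}(u^k)$ and $t'=\operatorname{dist}(u^{k+Kl})$. By (2.4) we have $t\le R$, so (3.3) gives $t'\le E_B(l)+\kappa\sqrt{t^2-t'^2}$. If $t'>2E_B(l)$, then $t'\le2\kappa\sqrt{t^2-t'^2}$, that is, $t'\le\sigma t$. Repeating this argument $j$ times, we get

$$E_A(k+jKl)\le\max\{2E_B(l),\ \sigma^jE_A(k)\}. \tag{3.5}$$

The choice $k=0$, $l=N_B(\varepsilon/2)$ and $j=\lceil\ln\varepsilon/\ln\sigma\rceil$ proves (3.4).

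Suppose now that $E_B(l)\le Cl^{-\xi}$, and fix $j$ with $2^\xi\sigma^j\le1$. For $N\ge2jK$, take $l=\lfloor N/(2jK)\rfloor$ and $k=N-jKl\in[N/2,N)$. Then (3.5) gives

$$N^\xi E_A(N)\le\max\{2C(4jK)^\xi,\ k^\xi E_A(k)\}.$$

By induction, $N^\xi E_A(N)$ is bounded. □

**Theorem 2.** *Let $\{A,B\}=\{\mathrm{FB},\mathrm{EG}\}$. For every problem with $\beta L\le\nu$, every $R>0$ and every $\varepsilon\in(0,1)$,*

$$N_A(\varepsilon)\le\left\lceil\frac{\ln\varepsilon}{\ln\sigma_\nu}\right\rceil N_B(\varepsilon/2).$$

*For each $\xi>0$, $E_{\mathrm{FB}}(k)=O(k^{-\xi})$ if and only if $E_{\mathrm{EG}}(k)=O(k^{-\xi})$.*

**Proof:** Theorem 1 gives (3.3) with $K=1$ and $\kappa=2\nu/(1-\nu^2)$. For this $\kappa$ we have $\sigma=\sigma_\nu$. □

## 4. A family of affine problems

In this section we construct problems on which EG follows a prescribed linear differential equation, while FB follows a prescribed rank-one perturbation of it. The perturbation may have size proportional to $\nu$, which is the order of the deviation allowed by Theorem 1.

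The data are a real $m\times m$ matrix $H$ and vectors $f,q\in\mathbb R^m$ with

$$v^THv\ge\|v\|^2\quad\forall v\in\mathbb R^m,\qquad\|f\|=1,\qquad\|q\|\le\nu/12. \tag{4.1}$$

We identify $\mathbb C^m$ with $\mathbb R^{2m}$, using the inner product $\operatorname{Re}(\bar z^Tz')$. Define $S:\mathbb R^4\to\mathbb C$ by $Sy=y_1+\mathrm iy_2-y_3-\mathrm iy_4$. Its norm is $\sqrt2$, and its adjoint is

$$S^*\zeta=(\operatorname{Re}\zeta,\ \operatorname{Im}\zeta,\ -\operatorname{Re}\zeta,\ -\operatorname{Im}\zeta).$$

For $y\ge0$ we have $\|y\|\ge|Sy|$. Equality holds for the positive part $y=[S^*\zeta]_+$, which satisfies $Sy=\zeta$. Put

$$a=\frac\nu2,\quad b=\frac\nu4,\quad\theta=\sqrt{a(1-a)},\quad c=-\frac{\mathrm i\theta}{1-a}\left(bf+\frac{2+b^2}{b}\,q\right)\in\mathbb C^m .$$

Since $\|q\|\le b/3$ and $b+(2+b^2)/3<1$, we have $\|c\|^2<a/(1-a)\le2a$.

The feasible set is the polyhedral cone

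$$\Omega=\mathbb C^m\times W,\qquad W=\{(x,y)\in\mathbb R^4\times\mathbb R^4\mid 0\le y\le\theta x\}. \tag{4.2}$$

Thus $W$ is a product of four plane wedges. For a small parameter $\omega>0$, let $M=\mathrm i\omega I+\omega^2H$. For $u=(z,x,y)$ define

$$F(u)=\begin{pmatrix}F_z(u)\\F_x(u)\\F_y(u)\end{pmatrix}=\begin{pmatrix}Mz-b(Sy)f+\omega(Sx)c\\ ax\\ 3\cdot\mathbf 1+bS^*(f^Tz)\end{pmatrix}, \tag{4.3}$$

where $\mathbf 1=(1,1,1,1)$. We take $\beta=R=1$.

The two terms that couple $z$ and $y$ form a skew-symmetric mapping. Hence the quadratic form of the linear part of $F$ is at least

$$\omega^2\|z\|^2-\sqrt2\,\omega\|c\|\|z\|\|x\|+a\|x\|^2,$$

which is positive unless $z=0$ and $x=0$. So $F$ is monotone. The origin is a solution. It is the only one, because the inner product of $u$ and $F(u)$ is positive for every other $u\in\Omega$. As $\omega\to0$, the Lipschitz constant tends to $\max\{a,\sqrt2b\}=\nu/2$. We always take $\omega$ so small that $L\le\nu$.

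Let $u\in\Omega$ with $\|u\|\le1$. We have $P_W(x',y')=(x',0)$ whenever $x'\ge0$ and $y'\le0$. Therefore

$$p=\big(z-F_z(u),\ (1-a)x,\ 0\big),\qquad d=\big(F_z(p),\ \theta^2x,\ y-bS^*(f^TF_z(u))\big).$$

The first two blocks of $g$ agree with those of $d$. Since $\|z-F_z(u)\|\le2$, each entry of its third block is at least $5/2$. For $1/2\le\alpha<2$, both corrections thus give

$$z^+=z-\alpha F_z(p),\qquad F_z(p)=M(z-F_z(u))+\omega(1-a)(Sx)c, \tag{4.4}$$

and they differ only in

$$\text{(EG)}\quad(x^+,y^+)=\big((1-\alpha\theta^2)x,\ 0\big), \tag{4.5}$$

$$\text{(FB)}\quad(x^+,y^+)=P_W\big((1-\alpha\theta^2)x,\ (1-\alpha)y+\alpha bS^*(f^TF_z(u))\big). \tag{4.6}$$

The rotation of $z$ lifts the FB iterate off the face $y=0$. The projection onto $W$ then increases $x$, and $x$ acts back on $z$. The next lemma computes this effect.

**Lemma 3.** *Let $G_{\mathrm{EG}}=H$ and $G_{\mathrm{FB}}=H+qf^T$, and let $\bar\alpha\ge1/2$ satisfy $\bar\alpha(1+2b^2)<2$. There are $C>0$ and $\varrho\in(0,1)$ such that the following holds for all sufficiently small $\omega$.*

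*Let $u^k=(z^k,x^k,y^k)\in\Omega$ be generated by the correction $A\in\{\mathrm{FB},\mathrm{EG}\}$ with step sizes $\alpha_k\in[1/2,\bar\alpha]$, and suppose that $\|u^k\|\le1$ for all $k$. Put $t_k=\omega^2\sum_{j<k}\alpha_j$ and $\psi_k=C(\omega+k\omega^3+\varrho^k)$. Then*

$$\exp(-t_k)\,\|\exp(-t_kG_A)z^0\|-\psi_k\le\|u^k\|\le\|\exp(-t_kG_A)z^0\|+\psi_k. \tag{4.7}$$

**Proof:** All constants below are independent of $\omega$, $k$ and the sequence. We first show that $(x^k,y^k)$ stays near a point $(\hat x^k,\hat y^k)$ determined by $z^k$. More precisely,

$$\Delta_k:=\|(x^k,y^k)-(\hat x^k,\hat y^k)\|=O(\varrho^k+\omega^2). \tag{4.8}$$

For EG we take $\hat x^k=\hat y^k=0$, and (4.8) follows from (4.5).

For FB, write $\zeta=f^Tz$. Then $f^TF_z(u)=\mathrm i\omega\zeta-bSy+O(\omega^2+\omega\|x\|)$. Up to an error of this size, (4.6) is a projected gradient step of length $\alpha$ on $W$ for

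$$Q_\zeta(x,y)=\tfrac12\left(\theta^2\|x\|^2+\|y\|^2+|\mathrm i\omega\zeta-bSy|^2\right).$$

The eigenvalues of the Hessian lie in $[\theta^2,1+2b^2]$. Hence this step is a contraction, uniformly in $\alpha\in[1/2,\bar\alpha]$, with some factor $\varrho_0<1$. Its fixed point is the minimizer of $Q_\zeta$ on $W$. On $W$ we have $\theta\|x\|\ge\|y\|\ge|Sy|$, so

$$Q_\zeta(x,y)\ge|Sy|^2+\tfrac12|\mathrm i\omega\zeta-bSy|^2 .$$

Equality can be attained for each value of $Sy$. The minimizer is therefore

$$\hat y=\left[S^*\frac{\mathrm i\omega b\zeta}{2+b^2}\right]_+,\qquad\hat x=\hat y/\theta. \tag{4.9}$$

It has norm $O(\omega)$ and is Lipschitz in $\zeta$ with constant $O(\omega)$. By (4.4), $z^{k+1}-z^k=O(\omega)$. Since $\|x^k\|\le\Delta_k+O(\omega)$, we obtain

$$\Delta_{k+1}\le(\varrho_0+O(\omega))\Delta_k+O(\omega^2).$$

This proves (4.8) for small $\omega$.

For both methods we now have $F_z(u)=\mathrm i\omega z-b(S\hat y)f+O(\omega^2+\Delta)$. Substituting into (4.4), we get

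$$F_z(p)=\mathrm i\omega z+\omega^2(H+I)z+\omega(S\hat y)\left(\mathrm ibf+\frac{1-a}\theta c\right)+O(\omega^3+\omega\Delta).$$

By the definition of $c$, the vector in the large parentheses is $-\mathrm i(2+b^2)q/b$. So the third term vanishes for EG, and by (4.9) it equals $\omega^2qf^Tz$ for FB. Consequently,

$$\begin{aligned}z^{k+1}&=\big[I-\mathrm i\alpha_k\omega I-\alpha_k\omega^2(G_A+I)\big]z^k+O(\omega^3+\omega\Delta_k)\\&=\exp\!\Big(-\mathrm i\alpha_k\omega I-\alpha_k\omega^2\big(G_A+(1-\tfrac{\alpha_k}2)I\big)\Big)z^k+O(\omega^3+\omega\Delta_k).\end{aligned}$$

These exponentials commute. Their norms are at most one, because $\alpha_k<2$ and $v^TG_Av\ge0$ for all $v$. Hence the errors add, and (4.8) gives

$$\|z^k\|=\exp(-t_k')\,\|\exp(-t_kG_A)z^0\|+O(\omega+k\omega^3),$$

where $t'_k=\omega^2\sum_{j<k}\alpha_j(1-\alpha_j/2)\in[0,t_k]$. Finally, $\|(x^k,y^k)\|=O(\omega+\varrho^k)$, and (4.7) follows. □

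## 5. The main theoretical result

We need a matrix whose exponential becomes negligible shortly after time one, but which acquires a slowly decaying mode under a perturbation of size $\nu/12$. A discretized derivative on an interval has this property. It is a classical example in the theory of pseudospectra [15]. Put

$$\lambda=\ln\frac{72}\nu+\ln\ln\frac{72}\nu,\qquad\text{so that}\quad\lambda+3<\Lambda_\nu .$$

**Lemma 4.** *Let $D=m(I-Z)$, where $Z$ is the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere. Then $v^TDv\ge0$ for all $v$, and*

$$\|\exp(-tD)\|\le\big(t\exp(1-t)\big)^m,\quad\forall t\ge1. \tag{5.1}$$

*For all sufficiently large $m$ there is a unit vector $f\in\mathbb R^m$ with $\|\lambda f-Df\|\le\nu/12$.*

**Proof:** We have $\|Z\|\le1$ and $Z^m=0$. This gives the first assertion and, for $t\ge1$,

$$\|\exp(-tD)\|\le\exp(-mt)\sum_{j<m}\frac{(mt)^j}{j!}\le\exp(-mt)\,t^m\exp(m).$$

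Let $f_j$ be proportional to $\sinh(\lambda j/m)$. Then $(Df)_j=m(f_j-f_{j-1})$ with $f_0=0$. As $m\to\infty$,

$$\|\lambda f-Df\|^2\to\frac{\int_0^1\lambda^2\exp(-2\lambda t)\,dt}{\int_0^1\sinh^2(\lambda t)\,dt}<\frac{2\lambda^2}{\sinh2\lambda-2\lambda}\le9\lambda^2\exp(-2\lambda),$$

where the last inequality uses $\lambda\ge2$. Since $\lambda\le2\ln(72/\nu)$, we have $3\lambda\exp(-\lambda)\le\nu/12$. □

**Theorem 3.** *Let $\nu,\varepsilon\in(0,1)$ and $\{A,B\}=\{\mathrm{FB},\mathrm{EG}\}$. Then (1.7) holds. The lower bound is realized by problems of the form (4.2)–(4.3). Their dimension is $O(1+\ln(1/\varepsilon))$ for fixed $\nu$, and $N_B(\varepsilon/2)$ can be made arbitrarily large.*

**Proof:** The upper bound is Theorem 2. For the lower bound, choose $T>1$, depending only on $\nu$, with $T^2(\lambda+3)<\Lambda_\nu$. Choose $m$ so large that $(T\exp(1-T))^m\le\varepsilon/4$ and that Lemma 4 provides a vector $f$. This is possible with $m=O(1+\ln(1/\varepsilon))$. Put $q_0=\lambda f-Df$ and take

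$$(H,q)=\begin{cases}(D+2I,\ q_0)&\text{if }B=\mathrm{EG},\\(D+2I+q_0f^T,\ -q_0)&\text{if }B=\mathrm{FB}.\end{cases}$$

In both cases (4.1) holds, and

$$G_B=D+2I,\qquad G_Af=(\lambda+2)f. \tag{5.2}$$

By (2.4), runs that start in the unit ball stay in it. So Lemma 3 applies with $\alpha_k=\bar\alpha=1$. Let

$$t_*=\frac{T^2\ln(1/\varepsilon)}{\Lambda_\nu},\qquad k_B=\left\lceil\frac T{\omega^2}\right\rceil,\qquad k_A=\left\lfloor\frac{t_*}{\omega^2}\right\rfloor.$$

Both $\psi_{k_A}$ and $\psi_{k_B}$ tend to zero with $\omega$.

The function $t\exp(1-t)$ decreases for $t\ge1$. Hence (4.7) and (5.1) give $E_B(k_B)\le\varepsilon/4+\psi_{k_B}$. For method $A$ started at $(f,0,0)$, (4.7) and (5.2) give

$$\|u^{k_A}\|\ge\exp(-(\lambda+3)t_*)-\psi_{k_A},$$

and $\exp(-(\lambda+3)t_*)>\varepsilon$ by the choice of $T$. Thus, for small $\omega$,

$$N_B(\varepsilon/2)\le k_B,\qquad N_A(\varepsilon)>k_A,\qquad\frac{k_A}{k_B}\ge\frac{\ln(1/\varepsilon)}{\Lambda_\nu}. \tag{5.3}$$

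The last inequality holds because $k_A/k_B\to T\ln(1/\varepsilon)/\Lambda_\nu$. Finally, $z$ moves by $O(\omega)$ in each step, so $N_B(\varepsilon/2)\to\infty$ as $\omega\to0$. □

Both $\Lambda_\nu$ and $\ln(1/\sigma_\nu)$ are asymptotic to $\ln(1/\nu)$ as $\nu\to0$. This gives (1.8).

The next theorem shows that the advantage of FB in these examples cannot be seen in a single step, and that it persists as $k\to\infty$. Let $\rho_A=\limsup_kE_A(k)^{1/k}$ be the linear convergence factor of method $A$.

**Theorem 4.** *For every $\nu\in(0,1)$ and $\Gamma>1$ there is a monotone affine problem on a polyhedral cone, with $\beta L\le\nu$, $R=1$ and unique solution $0$, such that*

$$\|u^+_{\mathrm{EG}}\|\le\|u^+_{\mathrm{FB}}\|\quad\text{for all }u\in\Omega\text{ with }\|u\|\le1,$$

*and yet $0<\rho_{\mathrm{EG}}<1$ and $\rho_{\mathrm{FB}}\le\rho_{\mathrm{EG}}^{\,\Gamma}$.*

**Proof:** Take the problem of Theorem 3 with $B=\mathrm{FB}$ and $\varepsilon=\exp(-\Gamma\Lambda_\nu)$. Both corrections have the same block $z^+$. Since $W$ is a closed convex cone, $\|P_W(v)\|\|w\|\ge v^Tw$ for every $w\in W$. With $w=(x,0)$, this shows that the vector (4.6) has norm at least $(1-\theta^2)\|x\|$, which is the norm of (4.5). This proves the first assertion.

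By (4.4)–(4.6), both iteration maps are positively homogeneous on the part of $\Omega$ in the unit ball. Hence $E_{\mathrm{FB}}(jk_B)\le\varepsilon^j$ for all $j$, and $\rho_{\mathrm{FB}}\le\varepsilon^{1/k_B}$. In the same way $\rho_{\mathrm{EG}}<1$, because $N_{\mathrm{EG}}(\varepsilon)$ is finite by Theorem 2.

The vector $f$ is an eigenvector of $M$. So the EG run from $(f,0,0)$ satisfies $\|u^k\|=\mu^k$ for some $\mu\ge0$. The proof of Theorem 3 shows that $\mu^{k_A}>\varepsilon$, and $k_A\ge\Gamma k_B$ by (5.3). Therefore $\rho_{\mathrm{EG}}^{\,\Gamma}\ge\mu^\Gamma\ge\varepsilon^{1/k_B}\ge\rho_{\mathrm{FB}}$. □

## 6. The methods with modified step sizes

The improved methods of [4] let $\beta_k$ vary and use the correction step size

$$\alpha_k=\gamma\tau_k,\qquad\tau=\frac{e^Td}{\|d\|^2},\qquad\gamma\in[1,2). \tag{6.1}$$

At a solution we set $\tau=1$. We show that both parts of (1.7) have counterparts for such step sizes, with different constants.

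### 6.1. The upper bound

Condition (C) of [4] requires $e^Td\ge\frac13\|e\|^2$ and $\|e-d\|\le\frac32\|e\|$. By monotonicity, it implies $\|d\|^2\le\frac{13}4\|e\|^2$. Hence

$$\frac4{39}\le\tau\le3,\qquad\Upsilon(\gamma\tau)=\gamma(2-\gamma)\tau e^Td\ge\frac{\gamma(2-\gamma)}{30}\|e\|^2 .$$

By Lemma 1, the improved methods generate $\delta$-runs with $\delta=\gamma(2-\gamma)/30$ and $h_k=\alpha_k\beta_k$. If the $\beta_k$ stay in a compact subinterval of $(0,\infty)$, so do the $h_k$.

Two such methods choose different steps, so Theorem 1 does not apply. We compare their piecewise linear interpolants instead, as in the error analysis of implicit schemes [10].

**Theorem 5.** *Let $K\ge1$ be an integer and $h>0$. Let $A$ and $B$ be any methods that generate $\delta$-runs with all $h_k\in[h,Kh]$. Then the conclusions of Lemma 2 hold with $\kappa=6\sqrt K/\delta$.*

**Proof:** We verify (3.3) for $l\ge1$. Let $t_k=\sum_{j<k}h_j$. On $[t_k,t_{k+1}]$ put $u(t)=p^k+e(t)$, where $e(t)$ moves linearly from $e^k$ to $s^k$. Then $u(t)$ is continuous and $u(t_k)=u^k$. By (2.6),

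$$\|e(t)\|\le\|e^k\|,\qquad\|\dot u(t)\|=\frac{\|e^k-s^k\|}{h_k}\le\frac{2\|e^k\|}{h_k}.$$

On the same interval, put $\varphi(t)=\eta_k/h_k+2\dot u(t)^Te(t)$. Its integral from $t_k$ to $t$ is

$$\eta_k\frac{t-t_k}{h_k}+\|e(t)\|^2-\|e^k\|^2 .$$

This is a convex function of $t$, equal to $0$ at $t_k$ and to $-\delta\|e^k\|^2$ at $t_{k+1}$. In particular, it is never positive.

Define the same objects for the second run. For $t\in(t_k,t_{k+1})\cap(\tilde t_j,\tilde t_{j+1})$, inequality (2.7) gives

$$\frac{d}{dt}\|u-\tilde u\|^2\le\varphi+\tilde\varphi+4\|e^k\|\|\tilde e^j\|\left(\frac1{h_k}+\frac1{\tilde h_j}\right)\le\varphi+\tilde\varphi+8\sqrt K\,\frac{\|e^k\|\,\|\tilde e^j\|}{\sqrt{h_k\tilde h_j}}.$$

Let $T=\tilde t_l$, so that $T\le t_{Kl}$. Put $X^2=\sum_{k<Kl}\|e^k\|^2$ and $\tilde X^2=\sum_{j<l}\|\tilde e^j\|^2$. Integrating over $[0,T]$ and using the Cauchy–Schwarz inequality, we get

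$$\|u(T)-\tilde u^l\|^2\le-\delta\tilde X^2+8\sqrt KX\tilde X\le16KX^2/\delta .$$

Choose $k<Kl$ with $T\in(t_k,t_{k+1}]$. Then $\|u^{k+1}-u(T)\|\le2X$, and so

$$\operatorname{dist}(u^{Kl})\le\operatorname{dist}(u^{k+1})\le\operatorname{dist}(\tilde u^l)+6\sqrt{K/\delta}\,X .$$

By (2.4), $\delta X^2\le\operatorname{dist}(u^0)^2-\operatorname{dist}(u^{Kl})^2$. This proves (3.3). □

**Remark.** Method $B$ may switch between the two directions at every step, and it may choose its steps with full knowledge of the problem. For fixed $\delta$ and $K$, even such a strategy gains at most a logarithmic factor, in the sense of (3.4), over any other method of the same class.

### 6.2. The lower bound

**Theorem 6.** *Let $\nu,\varepsilon\in(0,1)$ and $1\le\gamma\le2(1-\nu)^2$. Let $A$ and $B$ be the two methods (2.1), in either order, with a common constant $\beta$ and the step sizes (6.1). There is a problem of the form (4.2)–(4.3), with $\beta L\le\nu$, on which*

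$$N_A(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{3\Lambda_\nu}N_B(\varepsilon/2),\qquad0<N_B(\varepsilon/2)<\infty .$$

**Proof:** From $\|e-d\|\le\nu\|e\|$ we get $1/2\le\tau\le1/(1-\nu)$. Thus $\alpha_k\in[\gamma/2,\bar\alpha]$ with $\bar\alpha=\gamma/(1-\nu)$, and

$$\bar\alpha(1+2b^2)\le2(1-\nu)(1+\nu^2/8)<2 .$$

Since $\Upsilon(\gamma\tau)\ge0$, the runs stay in the unit ball, and Lemma 3 applies. We repeat the proof of Theorem 3 with $k_B=\lceil2T/(\gamma\omega^2)\rceil$ and $k_A=\lfloor t_*/(\bar\alpha\omega^2)\rfloor$. These choices ensure $t_{k_B}\ge T$ for $B$ and $t_{k_A}\le t_*$ for $A$. They multiply the limit of $k_A/k_B$ by $(1-\nu)/2$, which exceeds $1/3$ because $(1-\nu)^2\ge1/2$. □

## 7. The extra-gradient method and the proximal point algorithm

The proximal point algorithm [12] is the implicit scheme

$$\text{(PP)}\quad u^{k+1}=P_\Omega[u^k-\beta F(u^{k+1})].$$

It generates $1$-runs with $p^k=u^{k+1}$, $s^k=0$, $\eta_k=0$ and $h_k=\beta$. One EG step is well known to approximate one PP step [4, 7, 9]. We now show that their iteration numbers agree up to an additive term, however ill-conditioned the problem is.

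Let $N_\Omega(u)$ be the normal cone, and let

$$r(u)=\min\{\|\beta F(u)+n\|\mid n\in N_\Omega(u)\}$$

be the tangent residual. Cai, Oikonomou and Zheng [2] proved that $r$ does not increase along EG. We need their inequality with its remainder term, and we recall the argument in the proof (see also [14]).

**Theorem 7.** *Let $\beta L\le\nu<1$. If EG and PP start at the same point $u^0\in\Omega$, then*

$$\|u^k_{\mathrm{EG}}-u^k_{\mathrm{PP}}\|^2\le\frac{2\nu}{1-\nu^2}\operatorname{dist}(u^0)\,r(u^0),\quad\forall k\ge0. \tag{7.1}$$

*Consequently, for $\{A,B\}=\{\mathrm{EG},\mathrm{PP}\}$ and all $R,\varepsilon,\varepsilon'>0$,*

$$N_A(\varepsilon+\varepsilon')\le N_B(\varepsilon)+\left\lceil\frac{36\nu^2}{(1-\nu^2)^3\,\varepsilon'^4}\right\rceil. \tag{7.2}$$

**Proof:** Consider one EG step, and let $n_0\in N_\Omega(u)$ attain $r(u)$. Put

$$n_1=e-\beta F(u)\in N_\Omega(p),\qquad n_2=e-s-\beta F(p)\in N_\Omega(u^+),$$

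and let $a_0=\beta F(u)+n_0$ and $a_2=\beta F(u^+)+n_2$. The four numbers

$$\beta(F(u)-F(u^+))^T(e-s),\qquad n_0^Te,\qquad-n_1^Ts,\qquad-n_2^T(e-s)$$

are nonnegative. Their sum is $a_0^Te-e^Ts-a_2^T(e-s)$, and twice this sum equals

$$\|a_0\|^2-\|a_0-e\|^2-\|s\|^2-\|a_2\|^2+\|a_2-(e-s)\|^2 .$$

Since $\|a_2-(e-s)\|=\beta\|F(u^+)-F(p)\|\le\nu\|s\|$ and $\|s\|\le\nu\|e\|$, we obtain

$$r(u^+)^2+(1-\nu^2)\|s\|^2\le r(u)^2,\qquad r(u^+)\le3\|e\|. \tag{7.3}$$

For $v\in\Omega$ we have $n_2^T(v-p)\le n_2^Ts$. So (2.5) also holds with $\eta=2n_2^Ts$. Moreover,

$$n_2^Ts\le(n_2-n_1)^Ts=\beta(F(u)-F(p))^Ts-\|s\|^2 .$$

Apply (3.2) with this $\eta$ and with PP as the second run. It shows that the squared distance between the iterates grows by at most $2\nu\|e^k\|\|s^k\|$ in step $k$. By (2.4) and (7.3),

$$\sum_k\|e^k\|^2\le\frac{\operatorname{dist}(u^0)^2}{1-\nu^2},\qquad\sum_k\|s^k\|^2\le\frac{r(u^0)^2}{1-\nu^2}.$$

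The Cauchy–Schwarz inequality now gives (7.1).

Next, let $\operatorname{dist}(u^0)\le R$. After $j\ge1$ steps of either method,

$$r(u^j)\le\frac{3R}{\sqrt{(1-\nu^2)j}}.$$

For EG this follows from (7.3) and (2.4). For PP we have $r(u^j)\le\|e^{j-1}\|$. The norms $\|e^k\|$ do not increase, because the resolvent is nonexpansive, and (2.4) again gives the bound.

Run $A$ for $j$ steps, and start $B$ at the point reached. By (7.1),

$$E_A(j+l)\le E_B(l)+R\left(\frac{36\nu^2}{(1-\nu^2)^3j}\right)^{1/4},\quad\forall l\ge0,$$

which implies (7.2). □

No inequality of the form (7.2), with an additive term independent of the problem, holds between FB and PP in either direction. Together with (7.2), it would bound $N_A(\varepsilon)-N_B(\varepsilon/2)$ from above for one order of FB and EG. This contradicts Theorem 3 when $\ln(1/\varepsilon)>\Lambda_\nu$, since $N_B(\varepsilon/2)$ can be arbitrarily large there.

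## 8. Concluding remarks

We have compared the forward-backward splitting method and the extra-gradient method problem by problem, taking the worst starting point within a given distance of the solution set. With a common constant step size satisfying $\beta L\le\nu<1$, they have the same polynomial orders of convergence. The largest ratio (1.6) of their iteration numbers grows like $\ln(1/\varepsilon)$, and to leading order as $\nu\to0$ it is the same in both directions. Thus the one-step advantage found in [4] does not extend to a general ordering of whole runs. What distinguishes the extra-gradient method on every problem is its agreement with the proximal point algorithm in Theorem 7.

Our examples are specially built and ill-conditioned, so they do not conflict with the experiments in [4]. For fixed $\nu$, the bounds (1.7) do not determine the exact coefficient of $\ln(1/\varepsilon)$. We also do not know whether the splitting method can have an unbounded advantage in a fixed dimension.

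## References

1. X.J. Cai, G.Y. Gu, and B.S. He, "On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators," Computational Optimization and Applications, vol. 57, pp. 339–363, 2014.
2. Y. Cai, A. Oikonomou, and W. Zheng, "Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities," arXiv:2204.09228, 2022.
3. B.S. He, X. Wang, and J.F. Yang, "A comparison of different contraction methods for monotone variational inequalities," Journal of Computational Mathematics, vol. 27, pp. 459–473, 2009.
4. B.S. He, X.M. Yuan, and J.J.Z. Zhang, "Comparison of two kinds of prediction-correction methods for monotone variational inequalities," Computational Optimization and Applications, vol. 27, pp. 247–267, 2004.
5. Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," Journal of the Mathematical Society of Japan, vol. 27, pp. 640–665, 1975.
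6. G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," Ekonomika i Matematicheskie Metody, vol. 12, pp. 747–756, 1976.
7. A. Mokhtari, A. Ozdaglar, and S. Pattathil, "A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach," in Proceedings of AISTATS, 2020.
8. R.D.C. Monteiro and B.F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," SIAM J. Optim., vol. 20, pp. 2755–2787, 2010.
9. A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," SIAM J. Optim., vol. 15, pp. 229–251, 2004.
10. R.H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," Communications on Pure and Applied Mathematics, vol. 53, pp. 525–589, 2000.
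11. J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time," Journal of Convex Analysis, vol. 17, pp. 1113–1163, 2010.
12. R.T. Rockafellar, "Monotone operators and the proximal point algorithm," SIAM J. Control Optim., vol. 14, pp. 877–898, 1976.
13. M.V. Solodov and B.F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," Set-Valued Analysis, vol. 7, pp. 323–345, 1999.
14. Q. Tran-Dinh, "Sublinear convergence rates of extragradient-type methods: A survey on classical and recent developments," arXiv:2303.17192, 2023.
15. L.N. Trefethen and M. Embree, Spectra and Pseudospectra, Princeton University Press: Princeton, NJ, 2005.
16. P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," Journal of Computational and Applied Mathematics, vol. 60, pp. 237–252, 1995.
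17. P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," SIAM J. Control Optim., vol. 38, pp. 431–446, 2000.
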